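# Tightness of the Order Guarantee of the Cone Complementarity Linearization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract—** For a plant with $n$ states, $n_u$ inputs, and $n_y$ outputs, the cone complementarity linearization algorithm guarantees a controller of order at most $n-\max(n_u,n_y)$. We show that this bound is attained on plants that admit much smaller controllers. Let $n_u=n_y=r$ be a proper divisor of $n$. For a generic plant, a large required decay rate $\beta$, and a well-conditioned start, the first $\Omega(\beta)$ iterates have order exactly $n-r$. For $r$ copies of a generic scalar plant and large $\beta$, the order settles at $n-r$ from every start, although order $n/r-1$ suffices. This disproves a conjecture of El Ghaoui, Oustry, and AitRami on system augmentation. Finally, over minimal plants of any given dimensions, the worst-case order of a global solution of the cone complementarity problem is zero if $n<n_u+n_y$, and $n-\max(n_u,n_y)$ otherwise.

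**Index Terms—** Complementarity problem, controller order, linear matrix inequality, lower bound, output feedback.

## I. INTRODUCTION

We study the problem of stabilizing a plant

$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$

by output feedback of low order. Here $x\in\mathbf R^n$, $u\in\mathbf R^{n_u}$, $y\in\mathbf R^{n_y}$, the realization is minimal, and $B,C$ have full rank. A controller is *$\beta$-stabilizing* if every closed-loop eigenvalue has real part less than $-\beta$.

Classical results give orders that suffice for every $\beta$. Kimura [2] showed that a static gain suffices when $n<n_u+n_y$, and that order $n-n_u-n_y+1$ suffices otherwise. Brasch and Pearson [3] showed that order $m$ suffices if $[B\ AB\ \cdots\ A^mB]$ has rank $n$. Wang [4] showed that a static gain suffices for generic plants with $n<n_un_y$.

The cone complementarity linearization (CCL) algorithm of El Ghaoui, Oustry, and AitRami [1] searches for such controllers by solving a sequence of linear matrix inequality (LMI) problems. Its authors proved that every step yields order at most $n-\max(n_u,n_y)$. In their random tests it always reached Kimura's order, usually in a few steps. They also conjectured [1, Sec. II-C] that running it on the plant itself gives the same order as running it on the plant augmented with controller states.

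Known negative results do not settle whether the guarantee can be improved. Static stabilization is NP-hard [5], [6], and some plants admit only gains too long to write down in polynomial time [6]. These results concern order zero and specially constructed plants. Some scalar plants require order $n-1$ [7], but on them no method does better than CCL. The local character of iterative LMI methods is well recognized and has motivated refinements and alternatives [8]–[10]. We know of no earlier theorem bounding from below the order that CCL returns on plants that admit smaller controllers.

This paper proves three such bounds.

1. Let $n_u=n_y=r$ be a proper divisor of $n$. For a generic plant, large $\beta$, and a well-conditioned start, CCL stays at order $n-r$ for a number of steps at least proportional to $\beta$. The usual trace-minimizing start is covered. When $r^2>n$, a static gain exists for the same problem.
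2. For $r$ copies of a generic scalar plant and large $\beta$, CCL settles at order $n-r$ from every start. The augmented algorithm finds order $n/r-1$ in one step from an open set of starts, so the conjecture is false.
3. Whenever $n\ge n_u+n_y$, there is a plant on which every *global* minimizer of the CCL objective has order $n-\max(n_u,n_y)$. If $\min(n_u,n_y)$ divides this number, the plant can be chosen to admit a first-order controller.

Section II proves the first two results, and Section III proves the third. Section IV gives examples.

*Notation:* Inequalities between symmetric matrices refer to the semidefinite order. $X[\mathcal I]$ is the principal submatrix with index set $\mathcal I$, and $\|\cdot\|_F$ is the Frobenius norm. "Generic" means outside a proper algebraic subset. For $V,W>0$, the geometric mean $W\#V^{-1}$ is the unique $G>0$ with $GVG=W$. It is smooth, monotone in both arguments, and jointly homogeneous, and $W\#W^{-1}=I$ [12, Ch. 4].

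## II. LOWER BOUNDS FOR THE ALGORITHM

### A. The Algorithm and Its Guarantee

Let the rows of $B_\perp$ be a basis of the left kernel of $B$, and let the columns of $C_\perp$ be a basis of the kernel of $C$. A pair of symmetric matrices $(X,S)$ is *feasible* if

$$
\begin{gathered}
B_\perp(AX+XA^T+2\beta X)B_\perp^T\le0,\\
C_\perp^T(A^TS+SA+2\beta S)C_\perp\le0,\qquad
\mathcal K(X,S)=\begin{bmatrix}X&I\\ I&S\end{bmatrix}\ge0 .
\end{gathered}\tag{2}
$$

Its *order* is $\operatorname{Rank}(X-S^{-1})=\operatorname{Rank}\mathcal K(X,S)-n$. This is the order of the controller reconstructed from the pair in [1]. The cone complementarity problem is

$$\text{minimize }\operatorname{Tr}XS\quad\text{subject to (2)}. \tag{3}$$

A *run* of CCL is a sequence of feasible pairs in which $(X_{k+1},S_{k+1})$ is any minimizer of $\operatorname{Tr}(S_kX+X_kS)$ subject to (2). This is Algorithm 1 of [1], in exact arithmetic and without the optional bound on $\operatorname{Tr}(X+S)$. The start $(X_0,S_0)$ may be any feasible pair. A common choice is a *trace start*, that is, a minimizer of $\operatorname{Tr}(X+S)$; see [11] for this heuristic. Since the feasible set is convex, the constant sequence at a local minimizer of (3) is a run.

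The following is the guarantee of [1, Th. 2.2]. We include a short proof of the form we need.

**Lemma 2.1:** Let $V,W>0$. Every minimizer of $\operatorname{Tr}(VX+WS)$, or of $\operatorname{Tr}XS$, subject to (2) has order at most $n-\max(n_u,n_y)$.

*Proof:* If the order exceeds $n-n_u$, the ranges of $X-S^{-1}$ and $B$ share a vector $b\ne0$. For small $\tau>0$, the pair $(X-\tau bb^T,S)$ is feasible and has lower cost. The argument for $n_y$ is symmetric. ∎

### B. A Normal Form for Large Decay Rates

In the rest of this section, $n_u=n_y=r$, $n=dr$ with $d\ge2$, and $L=d-1$. Matrices of size $n$ are partitioned into $r\times r$ blocks indexed by $0,\dots,L$. We write $E_j$ for the $j$th block column of $I_n$.

**Assumption G:** The matrices

$$\mathcal C=[B\ \ AB\ \cdots\ A^LB],\qquad \mathcal O=[C^T\ \ (CA)^T\ \cdots\ (CA^L)^T]^T$$

are invertible. With $\Gamma$ the last block row of $\mathcal C^{-1}$ and $\Lambda$ the last block column of $\mathcal O^{-1}$, the $r\times r$ matrix $M_0=\Gamma\Lambda CB$ is invertible and diagonalizable over $\mathbf C$.

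Assumption G is generic. To see this, it suffices to exhibit one plant for which $M_0$ has distinct nonzero eigenvalues. Let $a=\operatorname{diag}(1,\dots,d)$ and $b=(1,\dots,1)^T$. The scalar plant $(a,b,b^T)$ has $\Lambda=\Gamma^T$, so its $M_0$ is a number $\mu>0$. The direct sum of the plants $(ja,b,b^T)$, $1\le j\le r$, then has $M_0=\operatorname{diag}(j^{-2L}\mu)$.

Under Assumption G, a $\beta$-stabilizing controller of order $d-1$ exists for every $\beta$, by [3].

Put $\varepsilon=1/(2\beta)$. All statements below are for sufficiently large $\beta$. Thresholds and constants in $O(\cdot)$ may depend on the plant and on the compact sets specified, but not on $\beta$ or on the iteration number.

For a symmetric $n\times n$ matrix $Y$, let $Y^-$ and $Y^+$ be its leading and trailing principal submatrices of size $n-r$. Define

$$\mathcal T=\{Y\ge0:\ Y^-\le Y^+\}.$$

This cone contains the positive semidefinite block Toeplitz matrices. Every $Y\in\mathcal T$ satisfies

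$$Y_{00}\le Y_{11}\le\dots\le Y_{LL},\qquad \|Y\|\le d\operatorname{Tr}Y_{LL}. \tag{4}$$

The next lemma, proved in Appendix A, combines Brunovský coordinates [13] with the usual bilinear map from a half-plane to a disk.

**Lemma 2.2:** Under Assumption G, there are invertible matrices $T,U$, depending on $\beta$, such that

$$\hat X=TXT^T,\qquad \hat S=U^TSU,\qquad H=TU,\qquad N=\varepsilon^{2L}H^{-1}$$

have the following properties.

a) The pair $(X,S)$ is feasible if and only if

$$\hat X,\hat S\in\mathcal T,\qquad \hat{\mathcal K}=\begin{bmatrix}\hat X&H\\ H^T&\hat S\end{bmatrix}\ge0 . \tag{5}$$

Its order is $\operatorname{Rank}\hat{\mathcal K}-n$.

b) For all symmetric $X,S$, we have $\varepsilon^{4L}\operatorname{Tr}XS=\operatorname{Tr}(N\hat XN^T\hat S)$.

c) $H_{00}=I$ and $H=E_0E_0^T+O(\varepsilon)$.

d) There are matrices $\bar B,\bar C$, independent of $\beta$, such that

$$\varepsilon^LT^{-1}=\bar BE_L^T+O(\varepsilon),\quad \varepsilon^LU^{-1}=E_L\bar C+O(\varepsilon),\quad N=E_LME_L^T+O(\varepsilon).$$

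Here $C\bar B$ and $\bar CB$ are invertible, and $M=\bar C\bar B$ is normal and similar to $M_0$.

By (4) and c), every solution of (5) satisfies

$$\begin{bmatrix}\hat X_{LL}&I\\ I&\hat S_{LL}\end{bmatrix}\ge0. \tag{6}$$

### C. Analysis of One Step

For an $r\times r$ matrix $G>0$, put

$$Z_G=(I_d\otimes G,\ I_d\otimes G^{-1}),\qquad 
\mathcal K_G=\begin{bmatrix}I_d\otimes G&E_0E_0^T\\ E_0E_0^T&I_d\otimes G^{-1}\end{bmatrix}.$$

The matrix $\mathcal K_G$ is positive semidefinite of rank $2n-r$. Hence, for $G$ in a compact set and small $\varepsilon$, *every solution of (5) in a fixed small neighborhood of $Z_G$ has order at least $n-r$.* We will show that the iterates lie in such neighborhoods.

For a solution of (5), define

$$\Theta_G=\hat X_{LL}+G\hat S_{LL}G-2G,\qquad \gamma_G=\operatorname{Tr}G^{-1}\Theta_G .$$

Inequality (6) gives $\Theta_G\ge0$.

**Lemma 2.3:** Let $G$ range over a compact set of positive definite matrices.

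a) There is a solution $(X^\circ,S^\circ)=Z_G+O(\varepsilon)$ of (5) with $X^\circ_{LL}=G$ and $S^\circ_{LL}=G^{-1}$.

b) Every solution of (5) with $\gamma_G\le1$ satisfies $(\hat X,\hat S)=Z_G+O(\sqrt{\gamma_G}+\varepsilon)$.

*Proof:* a) Let $X^\circ$ and $S^\circ$ be the symmetric block Toeplitz matrices with first block columns $HE_0G$ and $H^TE_0G^{-1}$. The corresponding $\hat{\mathcal K}$ equals $\mathcal K_G+O(\varepsilon)$, so it has at least $2n-r$ positive eigenvalues. It also annihilates the $r$ columns of $[E_0^T\ \ -GE_0^T]^T$. It is therefore positive semidefinite, and (5) holds.

b) Apply the congruences $I_d\otimes G^{-1/2}$ to $\hat X$ and $I_d\otimes G^{1/2}$ to $\hat S$. They preserve $\mathcal T$, and the transformed $H$ still satisfies Lemma 2.2c). We may thus assume $G=I$. With $\Xi=[E_0^T\ \ -E_0^T]^T$,

$$\gamma_I=\operatorname{Tr}(\hat X^+-\hat X^-)+\operatorname{Tr}(\hat S^+-\hat S^-)+\operatorname{Tr}\Xi^T\hat{\mathcal K}\Xi .$$

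Each term is the trace of a positive semidefinite matrix. The first two terms show that $\hat X_{i+1,j+1}-\hat X_{ij}$ and $\hat S_{i+1,j+1}-\hat S_{ij}$ are $O(\gamma_I)$.

By (4), $\|\hat{\mathcal K}\|\le d(2r+1)$. The third term then gives $\|\hat{\mathcal K}\Xi\|_F^2\le d(2r+1)\gamma_I$. Hence $\hat XE_0$ and $\hat SE_0$ both equal $E_0+O(\sqrt{\gamma_I}+\varepsilon)$. Propagating this estimate along the block diagonals proves b). ∎

The next lemma locates the solution of an LMI subproblem to within $O(\varepsilon)$.

**Lemma 2.4:** Let $V,W$ range over a compact set of $r\times r$ positive definite matrices. Suppose that

$$\hat V=E_LVE_L^T+O(\varepsilon),\qquad \hat W=E_LWE_L^T+O(\varepsilon)$$

are positive definite. Then every minimizer of $\operatorname{Tr}(\hat V\hat X+\hat W\hat S)$ subject to (5) equals $Z_G+O(\varepsilon)$, where $G=W\#V^{-1}$, and has order exactly $n-r$.

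*Proof:* Let $\delta$ be the distance from a minimizer to $Z_G$. Since $W=GVG$,

$$\operatorname{Tr}(V\hat X_{LL}+W\hat S_{LL})-\operatorname{Tr}(VX^\circ_{LL}+WS^\circ_{LL})=\operatorname{Tr}V\Theta_G .$$

The right side is at least a positive constant times $\gamma_G$. Comparing the minimizer with $(X^\circ,S^\circ)$ therefore gives

$$\gamma_G=O\big(\varepsilon(\delta+\varepsilon)\big).$$

By (4), $\delta=O(1+\gamma_G)$, so $\gamma_G=O(\varepsilon)$. Lemma 2.3b) now applies and yields $\delta^2=O(\varepsilon\delta+\varepsilon^2)$. Thus $\delta=O(\varepsilon)$. The order is at least $n-r$ by proximity to $Z_G$, and at most $n-r$ by Lemma 2.1. ∎

### D. Generic Plants

Call a feasible pair *$\kappa$-regular* if the two $r\times r$ matrices $CXC^T$ and $B^TSB$ have condition number at most $\kappa$. Some restriction on the start is necessary in the next theorem, because a feasible pair with $XS=I$ is a fixed point of the algorithm.

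**Theorem 2.5:** Suppose that Assumption G holds, and let $\kappa\ge1$. There are $c,\beta_0>0$, depending only on the plant and $\kappa$, such that the following hold for $\beta\ge\beta_0$ and every run with a $\kappa$-regular start.

a) The pair $(X_k,S_k)$ has order exactly $n-r$ for $1\le k\le c\beta$.

b) If $r=2$ and the eigenvalues of $M_0$ are neither real nor purely imaginary, the order is exactly $n-2$ for all $k\ge1$.

Moreover, for large $\beta$ every trace start has order $n-r$ and is $\kappa$-regular, with $\kappa$ depending only on the plant.

*Proof:* For a feasible pair, Lemma 2.2d) and (4) give

$$
\begin{aligned}
\varepsilon^{2L}CXC^T&=(C\bar B)\hat X_{LL}(C\bar B)^T+O(\varepsilon\|\hat X_{LL}\|),\\
\varepsilon^{2L}B^TSB&=(\bar CB)^T\hat S_{LL}(\bar CB)+O(\varepsilon\|\hat S_{LL}\|).
\end{aligned}
$$

Up to a change of constant, regularity is thus equivalent to a bound on the condition numbers of $\hat X_{LL}$ and $\hat S_{LL}$.

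The objective $\varepsilon^{2L}\operatorname{Tr}(X+S)$ has the form required by Lemma 2.4, with $V=\bar B^T\bar B$ and $W=\bar C\bar C^T$. This proves the statement about trace starts.

Write $P_k=(\hat X_k)_{LL}$ and $Q_k=(\hat S_k)_{LL}$. By Lemma 2.2b), step $k$ has weights $\hat V=N^T\hat S_kN$ and $\hat W=N\hat X_kN^T$. As long as $P_k,Q_k$ lie in a fixed compact set of positive definite matrices, (4) shows that Lemma 2.4 applies with $V=M^TQ_kM$ and $W=MP_kM^T$. The next iterate then has order $n-r$, and

$$
\begin{gathered}
(\hat X_{k+1},\hat S_{k+1})=Z_{G_{k+1}}+O(\varepsilon),\\
G_{k+1}=(MP_kM^T)\#(M^{-1}Q_k^{-1}M^{-T}).
\end{gathered}\tag{7}
$$

The scaling $(X,S)\mapsto(tX,S/t)$, $t>0$, maps runs to runs and preserves orders. Use it to arrange $\|P_0\|=\|Q_0\|$, and divide the first objective by this common value. By regularity, Lemma 2.4 applies to the first step, and $G_1$ lies in a compact set depending only on the plant and $\kappa$.

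a) Let $a_k\ge1$ be the least number such that the eigenvalues of $P_k$ and $Q_k$ lie in $[1/a_k,a_k]$. We have $a_1\le a$ for a constant $a$. Since $M$ is normal,

$$G_{k+1}\le a_k\,\big((MM^T)\#(M^TM)^{-1}\big)=a_kI .$$

Likewise $G_{k+1}\ge a_k^{-1}I$. As long as $a_k\le2a$, relation (7) therefore gives $a_{k+1}\le a_k+c_1\varepsilon$ with a fixed $c_1>0$. Consequently $a_k\le2a$ for $k\le 2a\beta/c_1$, which proves a).

b) Here $M$ is a positive multiple of a rotation $R$ through an angle $\varphi$ with $|\cos2\varphi|<1$. Rescale at each step so that $\det G_k=1$. For $k\ge1$, relation (7) becomes

$$G_{k+1}=(RG_kR^T)\#(R^TG_kR)+O(\varepsilon),$$

uniformly for $G_k$ in a compact set.

The geometric mean of two $2\times2$ matrices with equal determinants is a positive multiple of their sum [12, Sec. 4.1]. For a traceless symmetric $D$, we have $RDR^T+R^TDR=2(\cos2\varphi)D$. The quantity $\alpha_k=(\lambda_{\max}(G_k)-\lambda_{\min}(G_k))/\operatorname{Tr}G_k$ therefore satisfies

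$$\alpha_{k+1}\le|\cos2\varphi|\,\alpha_k+O(\varepsilon).$$

Choose a constant $\bar\alpha\in(0,1)$ with $\alpha_1\le\bar\alpha$. The set of $G>0$ with $\det G=1$ and $\alpha\le\bar\alpha$ is compact. For small $\varepsilon$, the last inequality keeps every $G_k$ in this set, so Lemma 2.4 applies at every step. ∎

*Remark 2.1:* If $r>d$, a generic plant has a static $\beta$-stabilizing gain for every $\beta$ [4]. Theorem 2.5 then gives a gap between $0$ and $n-r$, the largest that Lemma 2.1 allows. For a fixed plant, the number of steps before any improvement on the guarantee is at least exponential in the number of digits of an integer $\beta$.

*Remark 2.2:* The high order does not come from negligible eigenvalues. The eigenvalues of $XS$ are the inverse squares of the singular values of $\hat X^{-1/2}H\hat S^{-1/2}$. Near $Z_G$, this matrix is within $O(\varepsilon)$ of rank $r$. Hence $n-r$ eigenvalues of $XS$ are at least a positive constant times $\beta^2$.

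### E. Arbitrary Starts and System Augmentation

For a plant with identical channels, the restrictions on the start and on the length of the run can both be removed.

**Theorem 2.6:** Let $(a,b,c)$ be a single-input, single-output plant of order $d\ge2$ that satisfies Assumption G. Let

$$(A,B,C)=(a\otimes I_r,\ b\otimes I_r,\ c\otimes I_r).$$

There is $\beta_0>1$, depending only on the plant, such that the following hold for $\beta\ge\beta_0$.

a) In every run, $(X_k,S_k)$ has order exactly $n-r$ for all $k\ge1+\log_\beta\operatorname{Tr}X_0S_0$. For a trace start, this holds for all $k\ge0$.

b) Problem (3) attains its minimum, and all its local minimizers have order exactly $n-r$.

*Proof:* Apply Lemma 2.2 to $(a,b,c)$ and take Kronecker products with $I_r$. All blocks of $H$ and $N$ are then multiples of $I_r$, and $M=\mu I_r$ with $\mu\ne0$. Write $N_{ij}=\nu_{ij}I_r$.

Let $\hat X=\Phi\Phi^T$ and $\hat S=\Psi\Psi^T$ be any elements of $\mathcal T$, and let $\Phi_j,\Psi_i$ be the block rows of the factors. Then

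$$\operatorname{Tr}(N\hat XN^T\hat S)=\Big\|\sum_{i,j}\nu_{ij}\Psi_i^T\Phi_j\Big\|_F^2 .$$

By (4),

$$\|\Psi_i^T\Phi_j\|_F^2=\operatorname{Tr}\hat S_{ii}\hat X_{jj}\le\operatorname{Tr}\hat S_{LL}\hat X_{LL}.$$

Since $\nu_{LL}=\mu+O(\varepsilon)$ and all other $\nu_{ij}$ are $O(\varepsilon)$, the triangle inequality yields

$$\operatorname{Tr}(N\hat XN^T\hat S)=\mu^2(1+O(\varepsilon))\operatorname{Tr}\hat X_{LL}\hat S_{LL}. \tag{8}$$

This estimate is uniform on all of $\mathcal T\times\mathcal T$.

For invertible $g\in\mathbf R^{r\times r}$, consider the transformation

$$\hat X\mapsto(I_d\otimes g)\hat X(I_d\otimes g)^T,\qquad \hat S\mapsto(I_d\otimes g)^{-T}\hat S(I_d\otimes g)^{-1}. \tag{9}$$

Because $I_d\otimes g$ commutes with $H$ and $N$, it preserves feasibility, orders, and runs. It also preserves $\sigma_k$, defined as the sum of the square roots of the eigenvalues of $P_kQ_k$.

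To analyze step $k$, choose $g$ so that $P_k=Q_k=D$. Then $\sigma_k=\operatorname{Tr}D$, and $D\ge I$ by (6). Compare the next iterate with the pair from Lemma 2.3a) for $G=I$. By (8), there is a number $\theta=O(\varepsilon)$, independent of the run, such that

$$\operatorname{Tr}D(P_{k+1}+Q_{k+1})\le2(1+\theta)\operatorname{Tr}D .$$

The next iterate therefore satisfies

$$\gamma_I=\operatorname{Tr}\Theta_I\le\operatorname{Tr}D\Theta_I\le2\theta\sigma_k. \tag{10}$$

Now $\sigma_{k+1}$ is the nuclear norm of $P_{k+1}^{1/2}Q_{k+1}^{1/2}$, so

$$\sigma_{k+1}\le\tfrac12\operatorname{Tr}(P_{k+1}+Q_{k+1})\le r+\theta\sigma_k. \tag{11}$$

Take $\beta$ so large that $\theta\le\beta^{-1/2}\le1/2$. By (8) and Lemma 2.2b), after increasing $\beta_0$ if necessary,

$$\sigma_0^2\le r\operatorname{Tr}P_0Q_0=O(\varepsilon^{4L})\operatorname{Tr}X_0S_0\le\operatorname{Tr}X_0S_0 .$$

Iterating (11) gives $\sigma_k\le2r+\theta^k\sigma_0\le2r+1$ for $k\ge\log_\beta\operatorname{Tr}X_0S_0$.

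Whenever $\sigma_k\le2r+1$, (10) and Lemma 2.3b) place the next iterate within $O(\sqrt\varepsilon)$ of $Z_I$. With Lemma 2.1, this shows that its order is $n-r$. For a trace start, Lemma 2.4 gives order $n-r$ and $\sigma_0=r+O(\varepsilon)$. Then (11) keeps $\sigma_k\le2r+1$ for all $k$. This proves a).

For b), use (9) to make the two last diagonal blocks equal along a minimizing sequence for (3). The resulting sequence is bounded, by (8) and (4), so the minimum is attained. The statement about orders follows by applying a) to constant runs. ∎

The augmented approach of [1] applies CCL to

$$\tilde A=\begin{bmatrix}A&0\\0&0_m\end{bmatrix},\qquad \tilde B=\begin{bmatrix}0&B\\ I_m&0\end{bmatrix},\qquad \tilde C=\begin{bmatrix}0&I_m\\ C&0\end{bmatrix}.$$

It finds a controller of order $m$ when it reaches $\tilde X\tilde S=I$. The leading $n\times n$ blocks of a feasible augmented pair form a feasible pair for $(A,B,C)$, so each augmented start has a corresponding direct start. The conjecture in [1] does not prescribe the starts. The next result shows that no choice of direct start makes the final orders agree.

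**Corollary 2.7:** In Theorem 2.6, let $r\ge2$, $\beta\ge\beta_0$, and $m=d-1$. From a nonempty open set of starts, the augmented algorithm finds a controller of order $m$ in one step. From every start, the direct algorithm settles at order $rm$.

*Proof:* By [3], the augmented plant has a static $\beta$-stabilizing gain. A closed-loop Lyapunov matrix gives a pair $(Y,Y^{-1})$ that satisfies the first two inequalities of (2) strictly for the augmented plant. Strictly feasible pairs exist arbitrarily near it, for example $((1+t)Y,Y^{-1})$ with $t>0$.

Let $(\tilde X_0,\tilde S_0)$ be a feasible pair sufficiently near $(Y,Y^{-1})$. Then $G=\tilde X_0\#\tilde S_0^{-1}$ is near $Y$, so $(G,G^{-1})$ is feasible. At any feasible pair, the first objective exceeds its value at $(G,G^{-1})$ by

$$\operatorname{Tr}\tilde S_0\,[I\ \ -G]\,\mathcal K(\tilde X,\tilde S)\,[I\ \ -G]^T.$$

This is nonnegative and vanishes only at $(G,G^{-1})$, which is therefore the next iterate. The last assertion is Theorem 2.6a), since $n-r=rm$. ∎

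## III. GLOBAL SOLUTIONS OF THE COMPLEMENTARITY PROBLEM

One might hope to improve the guarantee by solving (3) globally. The following theorem determines, for all dimensions, what this achieves in the worst case.

**Theorem 3.1:** Fix $\beta\ge0$, and put $q=\min(n_u,n_y)$ and $\nu=n-\max(n_u,n_y)$.

a) If $n<n_u+n_y$, then for every minimal plant, every global minimizer of (3) has order zero.

b) If $n\ge n_u+n_y$, there is a minimal plant for which (3) attains its minimum and every global minimizer has order $\nu$. This plant has a $\beta$-stabilizing controller of order $\lceil\nu/q\rceil$.

c) If, in addition, $q$ divides $\nu$, the plant in b) can be chosen to have a first-order $\beta$-stabilizing controller.

*Proof:* In case a), Kimura's theorem [2] provides a feasible pair with $XS=I$. At every feasible pair, all eigenvalues of $XS$ are at least one. Hence every minimizer has $XS=I$.

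For b) and c), transposing the plant if necessary, assume $n_u\ge n_y=q$. Note that $\nu\ge q$.

*Step 1: The weights.* Write $\nu=\ell q+t$ with $\ell\ge1$ and $0\le t<q$. Define

$$\mathcal J=\{q+1,\dots,q+\nu\},\qquad \mathcal W_j=\{j+1,\dots,j+q\}\subseteq\mathcal J\quad(q\le j\le\nu).$$

Consider the following nonnegative combination of indicator vectors:

$$w=\sum_{h=1}^{\ell}\Big((\ell+1-h)\mathbf 1_{\mathcal W_{hq}}+h\,\mathbf 1_{\mathcal W_{hq+t}}\Big). \tag{12}$$

Write $i\in\mathcal J$ as $i=hq+a$ with $1\le a\le q$. If $a\le t$, then $w_i=(\ell+1-h)+(h-1)=\ell$. If $a>t$, then $w_i=\ell+1$. Thus $w$ is $q$-periodic on $\mathcal J$.

Set $\lambda_i=\rho w_i$ for $i\in\mathcal J$, with $\rho$ chosen so that all these numbers exceed one. Set $\lambda_i=1$ for $i\notin\mathcal J$.

*Step 2: The plant.* The arcs $i\to i+q$, $1\le i\le\nu$, partition $\{1,\dots,n\}$ into paths, some possibly consisting of a single index. Join these paths end to end into one cycle $\pi$. Then $\pi$ maps $\{1,\dots,\nu\}$ onto $\mathcal J$. With $e_i$ the coordinate vectors, define $F$ by

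$$Fe_i=f_ie_{\pi(i)},\qquad f_i^2=\begin{cases}1,&i\le\nu,\\ \lambda_i,&i>\nu,\end{cases}$$

taking $f_1<0$ and all other $f_i>0$. Since $F^n=(\prod_if_i)I$ is a negative multiple of $I$, the matrix $F-I$ is invertible.

Let $B_0$ have columns $e_i$, $i\notin\mathcal J$, and let $C_0$ have rows $e_1^T,\dots,e_q^T$. Apply a Cayley transform:

$$A=(F+I)(F-I)^{-1}-\beta I,\quad B=(F-I)^{-1}B_0,\quad C=C_0(F-I)^{-1}. \tag{13}$$

For every $m$, the range of $[B\ \cdots\ A^mB]$ is the image of the range of $[B_0\ \cdots\ F^mB_0]$ under $(F-I)^{-m-1}$. The latter range is $\mathbf R^n$ for $m=\lceil\nu/q\rceil$. Observability follows in the same way, because $\pi$ is a single cycle. The plant is thus minimal, and [3] gives the controller claimed in b).

We have the identity

$$(F-I)(AX+XA^T+2\beta X)(F-I)^T=2(FXF^T-X).$$

Together with its dual, it turns the first two inequalities of (2) into

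$$(X-FXF^T)[\mathcal J]\ge0,\qquad (S-F^TSF)[\{q+1,\dots,n\}]\ge0. \tag{14}$$

The pair $X=I$, $S=\operatorname{diag}(\lambda_i)$ satisfies both with equality. Indeed, $f_i^2=1$ for $i\le\nu$, and $f_i^2\lambda_{\pi(i)}=\lambda_i$ for $i>q$. Since $S\ge I$, this pair is feasible. Its cost is $\sum_i\lambda_i$.

*Step 3: A determinant inequality.* Let $(X,S)$ be any feasible pair, and put $Y=S^{-1}\le X$. Define

$$\psi(\mathcal I)=\log\det X[\mathcal I]-\log\det Y[\mathcal I],\qquad \psi(\emptyset)=0 .$$

Schur complements are monotone in the semidefinite order, so $\psi$ is nondecreasing under inclusion.

Take $\mathcal I=\{1,\dots,j\}$ with $q\le j\le\nu$. Then $\pi(\mathcal I)\subseteq\mathcal J$ and $\mathcal I^c\subseteq\{q+1,\dots,n\}$. By (14),

$$\det X[\pi(\mathcal I)]\ge\det X[\mathcal I]\prod_{i\in\mathcal I}f_i^2,\qquad 
\det S[\mathcal I^c]\ge\det S[\pi(\mathcal I)^c]\prod_{i\notin\mathcal I}f_i^2 .$$

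Jacobi's identity $\det Y[\mathcal I]=\det Y\det S[\mathcal I^c]$ and the periodicity of the $\lambda_i$ give

$$\psi(\pi(\mathcal I))-\psi(\mathcal I)\ge\sum_{i=1}^n\log f_i^2=\sum_{i\in\mathcal W_\nu}\log\lambda_i=\sum_{i\in\mathcal W_j}\log\lambda_i .$$

Put $\eta_i=\psi(\{1,\dots,i\})-\psi(\{1,\dots,i-1\})\ge0$. Since $\pi(\mathcal I)\subseteq\{1,\dots,j+q\}$, we obtain

$$\sum_{i\in\mathcal W_j}(\eta_i-\log\lambda_i)\ge0,\qquad q\le j\le\nu. \tag{15}$$

Combine these inequalities with the coefficients in (12), multiplied by $\rho$, and add $\eta_i\ge0$ for $i\notin\mathcal J$. The result is

$$\sum_{i=1}^n\lambda_i(\eta_i-\log\lambda_i)\ge0 .$$

*Step 4: The minimizers.* Let $L_X,L_Y$ be the lower triangular Cholesky factors of $X,Y$, and put $R=L_Y^{-1}L_X$. Then $XS$ is similar to $RR^T$, and $R_{ii}^2=e^{\eta_i}$. By convexity of the exponential,

$$\operatorname{Tr}XS=\|R\|_F^2\ge\sum_ie^{\eta_i}\ge\sum_i\lambda_i(1+\eta_i-\log\lambda_i)\ge\sum_i\lambda_i .$$

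The pair in Step 2 is therefore a global minimizer. At any minimizer, equality forces $R$ to be diagonal with $R_{ii}^2=\lambda_i$. Exactly $\nu$ of these numbers exceed one, which proves b).

*Step 5: A first-order controller.* If $t=0$, the $\lambda_i$ with $i\in\mathcal J$ share a value $\lambda$, which may be any number greater than one. Consider the limiting case $\lambda=1$. Then $F$ is orthogonal, so $\Omega=A+\beta I$ is skew-symmetric. The vector $e_1$ is cyclic for $\Omega$, and $(F-I)^{-1}=(\Omega-I)/2$. The transfer function of $(\Omega,B,C)$ from the first input to the first output is thus

$$\sum_{j=1}^n\frac{m_j(1-\mathrm i\omega_j)^2}{s-\mathrm i\omega_j},\qquad m_j>0,$$

where the $\mathrm i\omega_j$ are the $n$ distinct eigenvalues of $\Omega$.

Close this channel with $u_1=-\delta\,\dfrac{1+s}{1+\tau s}\,y_1$, and set the other inputs to zero. At $\delta=0$, the eigenvalue $\mathrm i\omega_j$ has derivative

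$$-m_j(1+\omega_j^2)\,\frac{1-\mathrm i\omega_j}{1+\mathrm i\tau\omega_j}$$

with respect to $\delta$. Fix $\tau>0$ so small that all these derivatives have negative real part. The remaining eigenvalue at $\delta=0$ is $-1/\tau$. The closed loop is therefore Hurwitz for small $\delta>0$.

By continuity, the same controller works for $\lambda>1$ close to one. Replacing $s$ by $s+\beta$ in the controller gives a first-order $\beta$-stabilizing controller for (13). ∎

Since a global minimizer gives a constant run, the guarantee of [1] is attained by some run in every dimension with $n\ge n_u+n_y$.

*Remark 3.1:* In case c), the conclusion holds for every objective $\sum_if(\lambda_i(XS))$, summed over the eigenvalues of $XS$, such that $u\mapsto f(e^u)$ is strictly increasing and strictly convex. This includes the square-root objective proposed in [1, Remark 2.1]. Indeed, summing (15) over $j=q,2q,\dots,\nu$ gives $\det XS\ge\lambda^\nu$. Repeating the move in Lemma 2.1 with maximal $\tau$ reduces any pair of order greater than $\nu$ to order $\nu$, at strictly lower cost. For pairs of order at most $\nu$, Jensen's inequality bounds the cost below by $\nu f(\lambda)+(n-\nu)f(1)$. The pair in Step 2 attains this bound, and equality requires $\nu$ eigenvalues equal to $\lambda$.

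## IV. EXAMPLES

### A. Six States, Three Inputs, and Three Outputs

These are the dimensions of [1, Table IV], where CCL found order at most one in all 20 000 random trials at a small decay rate.

A generic plant of this size has a static $\beta$-stabilizing gain for every $\beta$ [4]. Nevertheless, by Theorem 2.5, for large $\beta$ the first $c\beta$ iterates from a trace start have order three.

### B. Uncoupled Oscillators

Consider $r$ unit masses on unit springs, each with a force input and a velocity sensor:

$$a=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad c=[0\ \ 1].$$

Here $\Gamma=[1\ \ 0]$ and $\Lambda=[-1\ \ 0]^T$. Thus $M_0=-1$, and Theorem 2.6 applies.

Under any static gain, the product of the closed-loop eigenvalues is one, so no static gain is $\beta$-stabilizing for $\beta\ge1$. A single controller state suffices for every $r$ and $\beta$ [3]. For large $\beta$, CCL settles at $r$ controller states from every start.

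### C. A Scalar Plant

For $n_u=n_y=1$ and $n\ge2$, the plant (13) is the Cayley transform of the recursion

$$y(k+1)=-\sqrt\lambda\,y(k+1-n)+u(k).$$

For $\lambda>1$ sufficiently close to one, the least order of a $\beta$-stabilizing controller is one. The minimum in (3) is $1+(n-1)\lambda$, and it is attained only at pairs of order $n-1$.

## V. CONCLUDING REMARKS

When $n\ge n_u+n_y$, the worst-case guarantee $n-\max(n_u,n_y)$ cannot be lowered, even by solving the cone complementarity problem globally. For square plants whose order is a multiple of the number of inputs, it is also the generic outcome over long runs from regular starts once the decay rate is large.

Two mechanisms are responsible. At large decay rates, the LMI subproblems keep the iterates near block diagonal pairs of high order. For the cyclic plants, the constraints force a lower bound on $\det XS$, and the trace is smallest when the excess is spread over many eigenvalues. A low-order controller requires that excess to be concentrated on a few.

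We have not determined the generic behavior in other dimensions, or whether the runs of Theorem 2.5a) eventually lower their order. We also make no claim about the augmented algorithm from arbitrary starts.

## APPENDIX A
## PROOF OF LEMMA 2.2

By definition, $\Gamma A^jB$ and $CA^j\Lambda$ vanish for $j<L$ and equal $I$ for $j=L$. Let $T_1$ have block rows $\Gamma A^j$ and let $U_1$ have block columns $A^j\Lambda$, for $0\le j\le L$. The products $T_1\mathcal C$ and $\mathcal OU_1$ are block antitriangular with identity blocks on the antidiagonal. Hence $T_1$ and $U_1$ are invertible. Moreover, $T_1B=E_L$ and $CU_1=E_L^T$.

Since $M_0$ is diagonalizable over $\mathbf C$, there is a real invertible $g$ such that $M=gM_0g^{-1}$ is normal. Set

$$p_j(s)=s^j(1+s)^{L-j},\qquad h=\big(g\Gamma(I+\varepsilon A)^{2L}\Lambda\big)^{-1}.$$

The inverse exists for small $\varepsilon$, and $h^{-1}=g\Gamma\Lambda+O(\varepsilon)$. Let $T$ have block rows $g\Gamma p_j(\varepsilon A)$, and let $U$ have block columns $p_j(\varepsilon A)\Lambda h$. Then $H_{00}=I$ and $H_{ij}=O(\varepsilon^{i+j})$, which is c).

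Let $\Pi$ be the matrix whose $j$th row lists the coefficients of $p_j$ in increasing degree. It is upper triangular with unit diagonal. With $D_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^L)\otimes I_r$,

$$T=(\Pi\otimes g)D_\varepsilon T_1,\qquad U=U_1D_\varepsilon(\Pi^T\otimes h).$$

Thus $T$ and $U$ are invertible. We have $\varepsilon^LD_\varepsilon^{-1}=E_LE_L^T+O(\varepsilon)$, and the last row of $\Pi^{-1}$ is $(0,\dots,0,1)$. This gives d), with $\bar B=Bg^{-1}$ and $\bar C=g\Gamma\Lambda C$.

The block rows $g\Gamma(\varepsilon A)^j(I+\varepsilon A)^{L-1-j}$, $0\le j<L$, annihilate $B$ and have total rank $n-r$. We may take them as $B_\perp$. The first $L$ block rows of $T$ then form $B_\perp(I+\varepsilon A)$, and the last $L$ form $\varepsilon B_\perp A$. Since $1/\varepsilon=2\beta$,

$$\hat X^--\hat X^+=\varepsilon B_\perp(AX+XA^T+2\beta X)B_\perp^T .$$

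The dual computation applies to $\hat S$. Also,

$$\hat{\mathcal K}=\operatorname{diag}(T,U^T)\,\mathcal K(X,S)\operatorname{diag}(T^T,U).$$

These identities prove a). Finally, $H^{-1}=U^{-1}T^{-1}$ gives $\operatorname{Tr}XS=\operatorname{Tr}(H^{-1}\hat XH^{-T}\hat S)$, which is b). ∎
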